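# The Sampling Threshold for Boltzmann Posteriors of the Random Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost function can be validated by comparing its Gibbs distributions on two noisy instances. To use the outcome, one must be able to sample from these distributions. We study this task for the quadratic assignment problem with Gaussian flows and distances. We normalize the inverse temperature $b$ so that the free energy has its phase transition at $b=\sqrt2$, and we find a second threshold at $b=1$.

For every $b<1$, an algorithm built from Metropolis swaps and importance sampling draws from the Gibbs distribution on the $n!$ assignments with vanishing total variation error. Its running time is a polynomial whose degree does not depend on $b$. For $1<b<\sqrt2$, every local Markov chain started in equilibrium is trapped for $\exp(\Omega(n\log n))$ steps, and low-degree samplers fail.

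We also confirm the free energy conjectured for this problem by Buhmann, Dumazert, Gronskiy and Szpankowski, and we compute the generalization capacity. At every noise level their criterion selects a temperature in the frozen range. Nevertheless, more than 82% of the capacity is available at temperatures that can be sampled.

**Keywords:** Gibbs distribution, Quadratic assignment problem, Sampling, Dynamical transition, Free energy, Generalization capacity

## 1. Introduction

### 1.1. Sampling in maximum entropy inference

When the input of an optimization problem is noisy, its exact minimizer may say little about the next input. Maximum entropy inference therefore returns a random solution drawn from a Gibbs distribution. Buhmann et al. (2015) choose the temperature of this distribution by an information theoretic criterion, which they reduce to free energies. They estimate the free energy of the quadratic assignment problem (QAP) by Metropolis sampling and importance weights, and they conjecture a formula for it.

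Both the method and the experiments depend on sampling. This raises two questions. At which temperatures can the Gibbs distribution of the QAP be sampled? Is the validated temperature among them?

### 1.2. Boltzmann posteriors and their agreement

We recall two notions from Buhmann et al. (2015).

**Definition 1** *For a cost function $R(\pi,X)$ on $m$ solutions and an instance $X$, the Boltzmann posterior is the distribution $p_\beta(\pi|X)\propto\exp(-\beta R(\pi,X))$.*

**Definition 2** *For two random instances $X',X''$, let*
$$I(\beta)=\mathbb E\log\max\Big\{m\sum_\pi p_\beta(\pi|X')\,p_\beta(\pi|X''),\,1\Big\}.$$
*The generalization capacity is $I=\sup_{\beta\ge0}I(\beta)$.*

## 2. Notation, Formal Setting and Contribution

### 2.1. Notation and setting

An instance $X=(V,H)$ consists of two $n\times n$ matrices. All entries are independent, with $V_{ij}\sim\mathcal N(\mu_V,\sigma_V^2)$ and $H_{ij}\sim\mathcal N(\mu_H,\sigma_H^2)$. Placing each facility $i$ at location $\pi(i)$ costs
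$$R(\pi,X)=\sum_{i,j=1}^nV_{ij}H_{\pi(i)\pi(j)},\qquad\pi\in\mathbf S_n .$$
Put $m=n!$, $L=\log m$ and $N=n^2$. As in Buhmann et al. (2015), we scale $\beta=\widehat\beta\sqrt{L/N}$.

Let $A$ and $B$ be the standard Gaussian matrices with entries $-(V_{ij}-\mu_V)/\sigma_V$ and $(H_{ij}-\mu_H)/\sigma_H$. For an injection $\pi$, write $B^\pi_{ij}=B_{\pi(i)\pi(j)}$. Then
$$R(\pi,X)=R_0-\sigma_V\sigma_H\langle A,B^\pi\rangle,$$
where $R_0$ does not depend on $\pi$ and has mean $N\mu_V\mu_H$. Define
$$b=\widehat\beta\sigma_V\sigma_H,\qquad t=\frac{b\sqrt L}{n},\qquad\mathcal E(\pi)=\frac{\langle A,B^\pi\rangle}{n\sqrt L},\qquad Z(b)=\sum_\pi e^{bL\mathcal E(\pi)} .$$
Thus $p_\beta(\pi|X)=e^{t\langle A,B^\pi\rangle}/Z(b)$. The second-order free energy of Buhmann et al. (2015) is $\widehat{\mathcal F}(\beta)=\mathbb E\log Z(b)/L$. The overlap $\operatorname{ov}(\pi,\tau)$ is the fraction of facilities on which $\pi$ and $\tau$ agree.

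**Remark.** Implicit constants may depend on $b$ and other fixed parameters, and $\tilde O$ also hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. We use three standard facts about a standard Gaussian vector $g$ (Janson, 1997; Vershynin, 2018).

- **(G1)** A centered polynomial in $g$ of degree at most two and variance $v$ is $\tilde O(\sqrt v)$ w.o.p.
- **(G2)** $\mathbb P(|g^\top Qg-\operatorname{Tr}Q|>y)\le2\exp(-c\min\{y^2/\|Q\|_F^2,\,y/\|Q\|\})$ for an absolute $c>0$.
- **(G3)** If $f$ is $K$-Lipschitz, then $\mathbb P(|f(g)-\mathbb Ef(g)|>y)\le2e^{-y^2/(2K^2)}$.

### 2.2. Contribution

Our main result, Theorem 4, is a polynomial time sampler for all $b<1$. Theorem 6 shows that local and low-degree methods meet a barrier immediately above $b=1$. Together they locate the dynamical transition of the Metropolis chain exactly. Theorem 5 gives the free energy, and Corollary 7 applies these results to validation. We know of no earlier sampling guarantee for this model at any fixed $b>0$.

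Earlier work on the model concerns its statics and its optimization. Buhmann et al. (2018) found the free energy and the posterior agreement for sparse bisection and for Lawler's QAP, whose coefficients are independent. Du et al. (2023) determined the optimal alignment of two independent Erdős–Rényi graphs and the best value reachable online. Wu et al. (2023) found the detection threshold for correlated Gaussian graphs. Our proof of Theorem 5 adapts the second moment and concentration argument of Du et al. (2023), and we claim no new method there.

The closest sampling results concern other models.

- Lee and Wu (2024) sample the continuous random energy model. For the covariance $x^2$ their threshold is also $1/\sqrt2$ times the static one. Their algorithms use the independent increments along a tree.
- Huang et al. (2024) sample spherical spin glasses up to a threshold which, in pure $p$-spin models, falls short of the dynamical transition.
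- The Sherrington–Kirkpatrick model can be sampled throughout its high temperature phase (Du et al., 2026; Lee et al., 2026). There no frozen phase precedes the static transition.
- Galanis and Zhang (2026) sample colourings of sparse random graphs down to non-reconstruction, using weighted local insertions. Efthymiou (2016) gave an earlier insertion sampler for colourings.

The QAP has neither a product state space nor a tree-like interaction graph, and a single swap changes the Gibbs weight by a power of $n$. Our proof rests on two observations. First, decay of two-time correlations by any factor $n^{-c}$ suffices for sampling, with no mixing time bound. Second, this decay can be proved for all $b<1$ by moving facilities along long cycles.

## 3. The Sampler at a Glance

### 3.1. The swap chain

Let $A_k$ be the leading $k\times k$ block of $A$. A *partial assignment* is an injection $\pi:[k]\to[n]$.

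**Definition 3** *The swap chain $P$ stays at $\pi$ with probability $1/2$. Otherwise it exchanges the locations of a uniformly random pair of facilities in $[k]$, and accepts the result $\tau$ with probability $\min\{1,e^{t\langle A_k,B^\tau-B^\pi\rangle}\}$. For $k\le1$ it does not move.*

The chain preserves the set $S=\pi([k])$ of occupied locations. On the bijections $[k]\to S$ it is reversible with respect to
$$\nu(\tau)\propto\exp(t\langle A_k,B^\tau\rangle).\tag{1}$$

### 3.2. Inserting one facility at a time

Define $\theta\in(0,1)$ by $\theta/(1-\theta^2)=t$. Start from the empty assignment $\pi_0$, and run the following stage for $k=0,\dots,n-1$.

1. Run $M$ independent copies of the swap chain from $\pi_k$, for $T$ steps each. Call the results $\tau_1,\dots,\tau_M$.
2. Extend each $\tau_j$ by placing facility $k+1$ at an independent, uniformly random free location $a_j$.
3. Let $z\in\mathbb R^{2k+1}$ list the entries of $A_{k+1}$ outside $A_k$. Let $x_j$ list the matching entries of $B$, namely $B_{a_j\tau_j(i)}$ and $B_{\tau_j(i)a_j}$ for $i\le k$, and $B_{a_ja_j}$.
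4. Let $\pi_{k+1}$ be the $j$-th extension with probability proportional to $\exp(t\langle z,x_j\rangle-t\theta|x_j|^2/2)$.

The output is $\pi_n$. The cost is $O(n^2MT)$ operations on real numbers. Growth with weighted selection among trial extensions goes back to Rosenbluth and Rosenbluth (1955).

## 4. The Two Thresholds

### 4.1. Sampling for $b<1$

**Theorem 4** *For every $0<b<1$ there is $c>0$ such that the following holds for large $n$ and every $T\ge n^{500}$.*

*(i) With $M=n^4$, the conditional law $\widehat p(\cdot|X)$ of the output satisfies*
$$\mathbb E\,\|\widehat p(\cdot|X)-p_\beta(\cdot|X)\|_{\rm TV}\le n^{-c}.$$

*(ii) If $\pi\sim p_\beta(\cdot|X)$ and $\pi'$ is obtained from $\pi$ by $T$ steps of the swap chain, then $\mathbb E\operatorname{ov}(\pi,\pi')\le n^{-c}$.*

We have not optimized the exponent 500.

The threshold has a simple heuristic explanation. The log-weights of the $n$ possible locations of one facility are roughly Gaussian with variance $s^2=2b^2\log n$. Its current location has log-weight about $s^2$, and the best alternative has about $s\sqrt{2\log n}$. Competitive alternatives therefore exist exactly when $b<1$.

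**Sketch of proof.** We compare the algorithm with a planted experiment that produces an exact sample. The relative entropy lost in one stage is bounded by a two-time correlation of the swap chain in equilibrium. With $r$ free locations, the loss is $\tilde O(n^{-c}/r)$, and these losses sum to $o(1)$.

To bound the correlation, we show that truncated relocation weights form an excellent expander. Moves along long cycles of this expander then erase every quadratic statistic of the initial assignment. The swap chain can simulate these moves at polynomial cost. Appendices A and B contain the full proof.

### 4.2. The free energy

**Theorem 5** *For every $b>0$, $\log Z(b)/L$ converges in $L^1$ to*
$$\Phi(b)=\begin{cases}1+b^2/2,&b<\sqrt2,\\ \sqrt2\,b,&b\ge\sqrt2.\end{cases}$$

This is Conjecture 7 of Buhmann et al. (2015) for the QAP, with their correction coefficient $\alpha=\sigma_V\sigma_H/\sigma$. The proof is in Appendix C. Since $\Phi$ is analytic at $b=1$, the free energy gives no sign of the sampling threshold.

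### 4.3. Freezing for $b>1$

**Theorem 6** *Let $1<b<\sqrt2$ and $0<\gamma\le(b-1)/4$.*

*(i) Let $\pi_0,\pi_1,\dots$ be any process in $\mathbf S_n$ whose states all have conditional law $p_\beta(\cdot|X)$ and whose steps move at most $\gamma n$ facilities. With probability tending to one, $\operatorname{ov}(\pi_0,\pi_j)\ge1-\gamma$ for all $j\le(n!)^{\gamma^4/3}$.*

*(ii) Let $\mathcal A(A,B,\omega)$ be a sampler with independent seed $\omega$ and expected total variation error $o(1)$. Put $\eta=n^{-\gamma^2/2}$ and $A'=(1-\eta)A+\sqrt{2\eta-\eta^2}\,\tilde A$, where $\tilde A$ is an independent copy of $A$. With probability tending to one,*
$$\operatorname{ov}\big(\mathcal A(A,B,\omega),\mathcal A(A',B,\omega)\big)<1-2\gamma.$$
*Consequently, if $\Pi$ is the permutation matrix of the output, no matrix $\Psi(A,B,\omega)$ that is a polynomial of degree $o(1/\eta)$ in $A$ satisfies $\mathbb E\|\Psi-\Pi\|_F^2=o(n)$.*

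The proof, in Appendix D, uses the planting method of Achlioptas and Coja-Oghlan (2008). The use of disorder chaos as an obstruction to sampling is due to El Alaoui et al. (2022).

## 5. Consequences for the Validation Criterion

Suppose that the flows are measured twice. Thus $X'=(V',H)$ and $X''=(V'',H)$, where the pairs $(V'_{ij},V''_{ij})$ are independent and jointly Gaussian, with the marginals of Section 2.1 and correlation $\rho\in(0,1)$.

**Corollary 7** *We have $I/L\to\rho$. The limit of $I(\beta)/L$ has the unique maximizer $b^*=\sqrt{1+\rho}$, which lies in $(1,\sqrt2)$. Its supremum over $b<1$ is*
$$2\sqrt{1+\rho}-2\;\ge\;2(\sqrt2-1)\rho\;>\;0.82\,\rho.$$

**Proof.** Let $Z',Z'',Z^+$ be the partition functions of the standard Gaussian matrices $A'$, $A''$ and $(A'+A'')/\sqrt{2+2\rho}$, where $A',A''$ are the standardized flows. The first argument of the maximum in Definition 2 has logarithm
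$$L+\log Z^+(b\sqrt{2+2\rho})-\log Z'(b)-\log Z''(b).\tag{2}$$
By Theorem 5, this quantity divided by $L$ converges in $L^1$ to
$$\Gamma(b)=\begin{cases}\rho b^2,&b\le(1+\rho)^{-1/2},\\ \rho-(b-\sqrt{1+\rho})^2,&(1+\rho)^{-1/2}\le b\le\sqrt2,\\ 1-2b(\sqrt2-\sqrt{1+\rho}),&b\ge\sqrt2.\end{cases}$$
Hence $I(\beta)/L\to\max\{\Gamma(b),0\}$, which gives the last two claims.

For the first claim we need uniformity in $b$. The function $\log Z(b)/L$ has Lipschitz constant $\max|\mathcal E|$, whose mean is bounded. So the convergence is uniform on compact sets. Moreover,
$$b\max\mathcal E\le\log Z(b)/L\le1+b\max\mathcal E,$$
and Theorem 5 then gives $\max\mathcal E\to\sqrt2$ in probability. Since $\sqrt{2+2\rho}<2$, there is $b_0$ such that, with probability tending to one, (2) is negative for all $b\ge b_0$. As (2) never exceeds $L$, these temperatures give $I(\beta)=o(L)$ uniformly. ∎

## 6. Discussion and Future Work

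For the QAP, the statistically best temperature always lies in the frozen range. Restricting the criterion to $b<1$ gives a provably efficient procedure and loses less than 18% of the capacity. The relative loss tends to zero as $\rho\to0$.

Several questions remain open. Theorem 6 excludes the stated classes of methods, not all polynomial time algorithms. The point $b=1$ is not covered. Theorem 4 shows that the swap chain decorrelates in equilibrium, but not that it mixes from a random start or under an ordinary cooling schedule. Finally, a practical version of the sampler would need a far smaller bound on $T$.

## References

D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. Royal Statistical Society B*, 72, 2010.

J. M. Buhmann, J. Dumazert, A. Gronskiy, and W. Szpankowski. A validation criterion for a class of combinatorial optimization problems via Helmholtz free energy and its asymptotics. Manuscript, 2015.

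J. M. Buhmann, J. Dumazert, A. Gronskiy, and W. Szpankowski. Posterior agreement for large parameter-rich optimization problems. *Theoretical Computer Science*, 745, 2018.

S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138, 2007.

H. Du, S. Gong, and R. Huang. The algorithmic phase transition of random graph alignment problem. arXiv:2307.06590, 2023.

H. Du, B. Huang, S. Mohanty, and A. Rajaraman. Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717, 2026.

C. Efthymiou. A simple algorithm for sampling colorings of $G(n,d/n)$ up to the Gibbs uniqueness threshold. *SIAM J. Computing*, 45, 2016.

A. El Alaoui, A. Montanari, and M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. In *FOCS*, 2022.

A. Galanis and X. Zhang. Sampling colourings of $G(n,d/n)$ down to non-reconstruction. arXiv:2611.40185, 2026.

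B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

H. Lee and Q. Wu. Sampling from the continuous random energy model in total variation distance. arXiv:2407.00868, 2024.

H. Lee, J. S. Sandhu, and J. Shi. Potential Hessian ascent IV: Sampling the Sherrington–Kirkpatrick model at $\beta<1$. arXiv:2609.30590, 2026.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.

M. N. Rosenbluth and A. W. Rosenbluth. Monte Carlo calculation of the average extension of molecular chains. *J. Chemical Physics*, 23, 1955.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

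Y. Wu, J. Xu, and S. H. Yu. Testing correlation of unlabeled random graphs. *Annals of Applied Probability*, 33, 2023.

## Appendix A. Proof of Theorem 4 (Sampling)

In Appendices A and B we fix $0<b<1$ and set
$$\varepsilon=\frac{1-b^2}4,\qquad\ell=\lceil50/\varepsilon^2\rceil,\qquad\delta=n^{-12/\ell},\qquad\zeta=\delta^{1/4}.$$
Note that $\theta^2\le t^2\le b^2(\log n)/n$. All estimates are uniform in $k$.

Let $\mathbb P_k$ be the law of $(B,A_k,\pi_k)$ in the algorithm. The *planted law* $\mathbb Q_k$ of $(B,A_k,\pi)$ is defined by
$$A_k=\theta B^\pi+\sqrt{1-\theta^2}\,W,$$
where $B$ and $W$ are standard Gaussian, $\pi$ is a uniform injection, and the three are independent.

The norm $\|B^\pi\|_F$ depends on $\pi$ only through $S=\pi([k])$. By Bayes' rule, $\pi$ therefore has law (1) given $(B,A_k,S)$. It follows that the swap chain preserves $\mathbb Q_k$. It also follows that under $\mathbb Q_n$ the conditional law of $\pi$ given $(A,B)$ is the Boltzmann posterior.

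Put $d=2k+1$. Let $w_x$ be the density of $\mathcal N(\theta x,(1-\theta^2)\mathrm{Id})$ with respect to the standard Gaussian law on $\mathbb R^d$. A Gaussian integration gives
$$\kappa(x,x'):=\mathbb E_z[w_x(z)w_{x'}(z)]=(1-\theta^4)^{-d/2}\exp\frac{2\theta^2\langle x,x'\rangle-\theta^4(|x|^2+|x'|^2)}{2(1-\theta^4)}.\tag{3}$$

**Lemma 8** *Let $x_1,x_2$ be the vectors produced by stage $k$ when it starts from $\mathbb Q_k$. The relative entropies satisfy*
$$D(\mathbb Q_{k+1}\|\mathbb P_{k+1})\le D(\mathbb Q_k\|\mathbb P_k)+\mathbb E\kappa(x_1,x_2)-1+\frac{\mathbb E\kappa(x_1,x_1)}M.$$

**Proof.** We use an extended target in the manner of Andrieu et al. (2010). In the algorithm, $z$ is standard Gaussian and independent of $B$, $A_k$, $\pi_k$ and the $M$ proposals.

Consider a second experiment. It starts from $\mathbb Q_k$ and generates proposals by the same rule. It then selects a uniform index $j$, and draws $z$ with density $w_{x_j}$. Since the swap chain preserves $\mathbb Q_k$, the result has law $\mathbb Q_{k+1}$.

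Equivalently, the second experiment draws $z$ with density $\bar w=M^{-1}\sum_jw_{x_j}$ and then selects $j$ with probability proportional to $w_{x_j}(z)$. This selection is exactly step 4. The experiments thus differ only in the initial law and in the conditional law of $z$. By the chain rule and data processing, the relative entropy increases by at most the mean of
$$\mathbb E_z[\bar w\log\bar w]\le\mathbb E_z[\bar w^2]-1=M^{-2}\sum_{j,j'}\kappa(x_j,x_{j'})-1.\qquad∎$$

The next lemma is proved in Appendix B.

**Lemma 9** *Let $0\le k\le n$ and $(B,A_k,\pi)\sim\mathbb Q_k$. Obtain $\pi'$ from $\pi$ by $T\ge n^{500}$ steps of the swap chain. Let $U,U'\in\mathbb R^{S\times S}$ be functions of $B$, $S$ and independent auxiliary randomness. Suppose that w.o.p. their entries are $\tilde O(1)$ and the row and column sums of $U'$ are $\tilde O(\sqrt n)$. Then, with probability $1-O(n^{-12})$,*
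$$\langle U^\pi,(U')^{\pi'}\rangle=\tilde O(\zeta^2n^2).$$

Take $U=uu^\top$ and $U'=u'u'^\top$. If w.o.p. the vectors $u,u'\in\mathbb R^S$ have entries $\tilde O(1)$ and $u'$ has sum $\tilde O(\sqrt n)$, we get, with the same probability,
$$\sum_{i\le k}u_{\pi(i)}u'_{\pi'(i)}=\tilde O(\zeta n).\tag{4}$$

**Proof of Theorem 4.** Start stage $k$ from $\mathbb Q_k$, and put $r=n-k$. The vector $x_1$ is standard Gaussian. By (3) and Cauchy–Schwarz,
$$\mathbb E\kappa(x_1,x_1)=(1-\theta^2)^{-d}=O(n^2),\qquad\mathbb E\kappa(x_1,x_2)^2\le\mathbb E\kappa(x_1,x_1)^2=O(n^4).\tag{5}$$
By reversibility, $(\tau_1,\tau_2)$ is distributed as $(\pi,\pi')$ in Lemma 9, with $2T$ steps.

For $a\notin S$, let $y_a=((B_{av})_{v\in S},(B_{va})_{v\in S},B_{aa})$. Given $S$, these are $r$ independent standard Gaussian vectors. Let $y_a^\tau$ denote $y_a$ with its first two blocks reindexed by $\tau$, so that $x_j=y_{a_j}^{\tau_j}$. Put $G_{aa'}=\langle y_a^{\tau_1},y_{a'}^{\tau_2}\rangle$, and let a bar denote the average over $a,a'\notin S$. We claim that, with probability $1-O(n^{-10})$,
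$$\max|G_{aa'}|=\tilde O(\zeta n),\qquad\overline G=\tilde O(\zeta n/r),\qquad\overline{G^2}=d+\tilde O(\zeta^2n^2/r).\tag{6}$$

The first bound follows from (4), applied to both blocks of every pair $y_a,y_{a'}$. The second follows from (4), applied to both blocks of the standard Gaussian vector $r^{-1/2}\sum_ay_a$.

For the third, put $\Xi=r^{-1/2}\sum_a(y_ay_a^\top-\mathrm{Id})$. Then
$$\overline{G^2}=d+2r^{-1/2}\operatorname{Tr}\Xi+r^{-1}\langle\Xi^{\tau_1},\Xi^{\tau_2}\rangle.$$
The entries of $\Xi$ on and above the diagonal are centered and uncorrelated, with variance at most 2. By (G1), w.o.p. they are $\tilde O(1)$, while the trace and the row and column sums of each block are $\tilde O(\sqrt n)$. Apply Lemma 9 to the four $S\times S$ blocks. The remaining $O(n)$ entries contribute $\tilde O(n)$ to the inner product. This proves (6).

We also have $|y_a|^2=d+\tilde O(\sqrt n)$ for all $a$, w.o.p. On these events, (3) gives
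$$\log\kappa(y_a^{\tau_1},y_{a'}^{\tau_2})=\theta^2G_{aa'}-\theta^4d/2+\tilde O(n^{-3/2}).$$
Here $\theta^2G_{aa'}=\tilde O(\zeta)$ and $\theta^4d=\tilde O(1/n)$. Exponentiating,
$$\kappa-1=\theta^2G_{aa'}+\tfrac12\theta^4(G_{aa'}^2-d)+\tilde O\big(\zeta\theta^4G_{aa'}^2+\zeta/n\big).$$
By (6), the average of the right-hand side is $\tilde O(\zeta/r)$. By (5) and Cauchy–Schwarz, the exceptional event contributes $O(n^{-3})$ to $\mathbb E\kappa(x_1,x_2)$. Since $\mathbb Q_0=\mathbb P_0$, Lemma 8 yields
$$D(\mathbb Q_n\|\mathbb P_n)\le\sum_{r=1}^n\big(\tilde O(\zeta/r)+O(n^{-2})\big)=\tilde O(\zeta).$$

By Pinsker's inequality, $\|\mathbb Q_n-\mathbb P_n\|_{\rm TV}=\tilde O(\sqrt\zeta)$. The same bound holds for the two marginal laws of $(A,B)$. Under $\mathbb Q_n$ the assignment is an exact posterior sample, so the triangle inequality gives (i).

For (ii), apply (4) with $k=n$ and with $u=u'$ a vector of independent uniform signs. Averaging the left side over $u$ gives $n\operatorname{ov}(\pi,\pi')$. The expected overlap under $\mathbb Q_n$ is therefore $\tilde O(\zeta)$. The total variation bound transfers this to the original model, with an additional error $\tilde O(\sqrt\zeta)$. ∎

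## Appendix B. Proof of Lemma 9 (Decay of Two-Time Correlations)

If $k<n^{1-\varepsilon}$, the claim follows from $k^2\le\zeta^2n^2$. So let $k\ge n^{1-\varepsilon}\ge n^{3/4}$. Divide $U$ and $U'$ by a power of $\log n$, and replace them by zero where the hypotheses fail. We may then assume that their entries lie in $[-1,1]$, and that the row and column sums of $U'$ are at most $\delta k$ in absolute value. Put
$$\phi(\tau)=k^{-2}\langle U^\pi,(U')^\tau\rangle.$$
Since $\delta^\ell=n^{-12}$, Markov's inequality at level $\sqrt\delta=\zeta^2$ reduces the lemma to
$$\mathbb E\,\phi(\pi')^{2\ell}=O(\delta^{2\ell})=O(n^{-24}).\tag{7}$$

We construct a reversible generator under which $\phi$ drifts to zero, and we show that the pair $(\pi,\pi')$ is almost stationary for it. The first step is in the spirit of Stein's method for concentration (Chatterjee, 2007). The second follows the idea of local stationarity (Liu et al., 2024).

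### B.1. Weights for cyclic moves

For $k\times k$ matrices write $\{X,Y\}=XY^\top+X^\top Y$. Let $c\in\mathbf S_k$ move at most $\ell$ points. Separating the terms in which both indices are moved gives
$$\begin{aligned}\langle X,Y^c-Y\rangle&=\sum_i\big(\{X,Y\}_{i,c(i)}-\{X,Y\}_{ii}\big)+O(|X|_\infty|Y|_\infty),\\ \{X,Y^c\}_{ij}&=\{X,Y\}_{i,c(j)}+O(|X|_\infty|Y|_\infty),\end{aligned}\tag{8}$$
where $|\cdot|_\infty$ is the largest absolute entry.

Set $s^2=2t^2k$ and $\Lambda=kn^{-\varepsilon}$. For a bijection $\tau:[k]\to S$, define
$$h(\tau)=t\{A_k,B^\tau\},\qquad v_{ij}=e^{h_{ij}-s^2/2},\qquad C_{ij}(\tau)=\frac{\min(v_{ij},\Lambda)\min(v_{ii},\Lambda)}{k\,v_{ii}}\quad(i\ne j),$$
and $C_{ii}=0$. Thus $v_{ij}$ is the weight of facility $i$ at the location of facility $j$, and $0\le C_{ij}\le1$. For a cycle $c$, let
$$q(\tau,c)=\prod_{i:\,c(i)\ne i}C_{i,c(i)}(\tau).$$

Let $\mathcal H$ be the event that $|A_k|_\infty,|B|_\infty\le\log n$. It holds w.o.p. On $\mathcal H$, (8) gives the following relations, each up to a factor $1+\tilde O(n^{-1/2})$:
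$$\frac{\nu(\tau c)}{\nu(\tau)}\approx\prod_i\frac{v_{i,c(i)}(\tau)}{v_{ii}(\tau)},\qquad v_{i,c^{-1}(i)}(\tau c)\approx v_{ii}(\tau),\qquad v_{ii}(\tau c)\approx v_{i,c(i)}(\tau).$$
The numerator of $C_{ij}$ is symmetric in the old and new weights. Hence, for every $\tau$ and every cycle $c$ of length at most $\ell$,
$$\nu(\tau c)\,q(\tau c,c^{-1})=\big(1+\tilde O(n^{-1/2})\big)\,\nu(\tau)\,q(\tau,c).\tag{9}$$

Define
$$\tilde q(\tau,c)=\min\Big\{q(\tau,c),\ \frac{\nu(\tau c)}{\nu(\tau)}q(\tau c,c^{-1})\Big\},\qquad\mathcal Lg(\tau)=\sum_c\tilde q(\tau,c)\big(g(\tau c)-g(\tau)\big),$$
where the sum runs over cycles of length exactly $\ell$. The generator $\mathcal L$ is reversible for $\nu$. On $\mathcal H$ we have $\tilde q=(1+\tilde O(n^{-1/2}))\,q$.

### B.2. The weights form an expander

**Lemma 10** *Fix $a$. Let $\xi_1,\dots,\xi_a$ be jointly Gaussian standard variables with pairwise correlations at most $n^{-1/3}$ in absolute value. Let $|f_i|\le1$, and suppose that $u$ of the variables $f_i(\xi_i)$ are centered. Then*
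$$\Big|\mathbb E\prod_if_i(\xi_i)\Big|\le\tilde O(n^{-u/6})\prod_i\mathbb E|f_i(\xi_i)|+n^{-\omega(1)}.$$

**Proof.** The joint density relative to independent variables is a bounded constant times $e^{Q(y)}$. Here $Q$ is a quadratic form with coefficients $O(n^{-1/3})$. Let $j=\lceil u/2\rceil$. Every monomial of $\sum_{i<j}Q^i/i!$ involves fewer than $u$ variables, so it integrates to zero against $\prod f_i$.

The Taylor remainder is at most $|Q|^je^{|Q|}$. This is $\tilde O(n^{-u/6})$ when $|y|_\infty\le\log n$. The remaining region contributes $n^{-\omega(1)}$. ∎

Let $J$ be the $k\times k$ matrix with all entries $1/k$. Call $\tau$ *good* if $\|C(\tau)-J\|\le\delta$, and *$\lambda$-tame* if $|h(\tau)|_\infty\le\lambda\log n$.

**Lemma 11** *Under $\mathbb Q_k$, $\pi$ is good w.o.p. For fixed $\lambda\ge10$, it is $\lambda$-tame with probability $1-O(n^{-\lambda})$.*

**Proof.** Put $D=B^\pi$. By (G1), w.o.p. we have $|D|_\infty=\tilde O(1)$ and $|\{D,D\}-2k\,\mathrm{Id}|_\infty=\tilde O(\sqrt k)$. Condition on such a $D$. Then
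$$h=t\theta\{D,D\}+t\sqrt{1-\theta^2}\,\{W,D\},$$
and
$$\operatorname{Cov}\big(\{W,D\}_{ij},\{W,D\}_{i'j'}\big)=\mathbf 1_{i=i'}\{D,D\}_{jj'}+D_{ji'}D_{ij'}+D_{i'j}D_{j'i}.$$
The standardized entries $\xi_{ij}$ of $\{W,D\}$ therefore have pairwise correlations $\tilde O(k^{-1/2})$, and Lemma 10 applies to them. Moreover, w.o.p.,
$$h_{ij}=s\xi_{ij}+s^2\mathbf 1_{i=j}+\tilde O(n^{-1/2})\quad\text{for all }i,j.\tag{10}$$
Since $s^2\le2\log n$, a union bound proves the claim about tameness.

The hypothesis $b<1$ now enters, through the inequality $\log\Lambda-s^2/2\ge2\varepsilon\log n$. For a standard Gaussian $\xi$, it gives
$$\mathbb P(s\xi+s^2/2>\log\Lambda)\le n^{-\varepsilon^2}.\tag{11}$$
Let $\psi(y)=\min(e^{sy-s^2/2},\Lambda)$. Exponential tilting and (11) show that $1-n^{-\varepsilon^2}\le\mathbb E\psi(\xi)\le1$.

Put $Y_{ij}=(\psi(\xi_{ij})-\mathbb E\psi(\xi))/k$. Then $|Y_{ij}|\le n^{-\varepsilon}$ and $\mathbb E|Y_{ij}|\le2/k$. For fixed $p$, expand $\operatorname{Tr}(YY^\top)^p$ over closed walks of length $2p$ in the complete bipartite graph. Consider walks with $a$ distinct edges, of which $u$ are used exactly once. There are $O(k^{a+1})$ such walks, and $2p-a\ge p-u/2$. By Lemma 10 they contribute at most
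$$\tilde O\big(k^{a+1}\,k^{-a}\,n^{-\varepsilon(2p-a)}\,n^{-u/6}\big)\le\tilde O(n^{1-\varepsilon p}),$$
where we used $\varepsilon\le1/4$. As $p$ is arbitrary, $\|Y\|\le n^{-\varepsilon/4}$ w.o.p.

Let $\Omega$ be the diagonal matrix with entries $\min(1,\Lambda e^{-s\xi_{ii}-s^2/2})$. By (11) and Lemma 10 with $u=0$, the number of $i$ with $\Omega_{ii}<1$ has $p$-th factorial moment $\tilde O((kn^{-\varepsilon^2})^p)$. This number is thus at most $kn^{-\varepsilon^2/2}$ w.o.p., and then $\|\Omega J-J\|\le n^{-\varepsilon^2/4}$.

It follows that the nonnegative matrix $\tilde C=\Omega(Y+\mathbb E\psi(\xi)\,J)$ satisfies $\|\tilde C-J\|=O(n^{-\varepsilon^2/4})$. By (10), $C$ arises from $\tilde C$ by deleting a diagonal of norm at most $n^{-\varepsilon}$ and multiplying the other entries by factors $1+\tilde O(n^{-1/2})$. Since $\tilde C$ is nonnegative, the second change has norm $\tilde O(n^{-1/2})\|\tilde C\|$. Finally, $n^{-\varepsilon^2/4}=o(\delta)$. ∎

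### B.3. The drift at a good assignment

Work on $\mathcal H$, and let $\tau$ be good. Expand $C^j=(J+(C-J))^j$. Every term containing $J$ has rank at most one. Therefore
$$\|C^j-J\|_*=O(\delta+k\delta^j)=O(\delta)\qquad(\ell/2\le j\le\ell).\tag{12}$$
In particular, $\sum_cq(\tau,c)\le\operatorname{Tr}C^\ell=O(1)$.

Give each closed walk of length $\ell$ the product of its entries of $C$ as weight. The walks with a repeated vertex have total weight at most
$$\ell^2\max_{1\le j\le\ell/2}\sum_i(C^j)_{ii}(C^{\ell-j})_{ii}=O(\delta).\tag{13}$$
Indeed, $(C^j)_{ii}=1/k+O(\delta)$, and $\operatorname{Tr}C^{\ell-j}=O(1)$ by (12).

Let $K=k^{-1}\{U^\pi,(U')^\tau\}$ and $K'_{ij}=K_{ij}-K_{ii}$. Then
$$\operatorname{Tr}K=2k\phi(\tau),\qquad\Big|\sum_{i,j}K_{ij}\Big|\le2\delta k^2.$$
Each $K_{ij}$ is an inner product of a vector depending on $i$ and a vector depending on $j$, both of norm at most $\sqrt2$. Schur's bound for entrywise products gives $\|K'\circ E\|\le4\|E\|$ for every matrix $E$. Using (13), then (12) and goodness,
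$$\begin{aligned}\sum_cq(\tau,c)\sum_iK'_{i,c(i)}&=\operatorname{Tr}\big((K'\circ C)C^{\ell-1}\big)+O(\delta)\\&=\operatorname{Tr}\big((K'\circ J)J\big)+O(\delta)=-2\phi(\tau)+O(\delta).\end{aligned}$$

By (8),
$$\phi(\tau c)-\phi(\tau)=k^{-1}\sum_iK'_{i,c(i)}+O(k^{-2})=O(1/k).$$
Thus $k\mathcal L\phi(\tau)=-2\phi(\tau)+O(\delta)$. Taylor's formula, the bound $1/k\le\delta^2$ and Young's inequality now give, at $\tau$,
$$k\mathcal L(\phi^{2\ell})\le-4\ell\phi^{2\ell}+O\big(\delta|\phi|^{2\ell-1}+\delta^2(|\phi|+\delta)^{2\ell-2}\big)\le-\phi^{2\ell}+O(\delta^{2\ell}).\tag{14}$$

### B.4. The average drift is negligible

Write $\mathbb E_{\mathcal H}$ for expectation restricted to $\mathcal H$. We claim that
$$\big|\mathbb E_{\mathcal H}\,\mathcal L(\phi^{2\ell})(\pi')\big|=O(n^{-25}).\tag{15}$$

Condition on $B,A_k,S$ and the auxiliary randomness. Define
$$f(\tau)=(U^\tau/k)^{\otimes2\ell},\qquad g(\tau)=((U')^\tau/k)^{\otimes2\ell},\qquad F=P^Tf.$$
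These take values of Euclidean norm at most one, and $\phi(\tau)^{2\ell}=\langle f(\pi),g(\tau)\rangle$. By reversibility of $P$, the conditional mean of $\mathcal L(\phi^{2\ell})(\pi')$ is $\sum_\tau\nu(\tau)\langle F(\tau),\mathcal Lg(\tau)\rangle$. By reversibility of $\mathcal L$ and summation by parts, its absolute value is at most
$$\sum_\tau\nu(\tau)\sum_cq(\tau,c)\,|F(\tau c)-F(\tau)|.\tag{16}$$

*Single swaps.* The spectrum of $P$ lies in $[0,1]$, so
$$\sum_{\tau,\tau'}\nu(\tau)P(\tau,\tau')\,|F(\tau')-F(\tau)|^2\le2\max_{0\le y\le1}y^{2T}(1-y)\le1/T.$$
Let $\Delta(\tau)\le2$ be the largest change of $F$ under one swap from $\tau$. If $\tau$ is 78-tame, then by (8) every swap has probability at least $n^{-315}$. Lemma 11 gives
$$\mathbb E_{\mathcal H}\sum_\tau\nu(\tau)\Delta(\tau)\le(n^{315}/T)^{1/2}+O(n^{-78})=O(n^{-78}).\tag{17}$$

*Cycles.* By Lemma 11, the assignments that are not good contribute $n^{-\omega(1)}$ to the mean of (16). Those that are good but not 25-tame contribute $O(n^{-25})$, because $\sum_cq(\tau,c)=O(1)$ for them.

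For the remaining $\tau$, every off-diagonal entry of $C(\tau)$ is at least $n^{-52}$. Write $c=(i_1\cdots i_\ell)$ and $c_j=(i_1\cdots i_j)$. The assignments $\tau c_j$ and $\tau c_{j+1}$ differ by one swap, so
$$|F(\tau c)-F(\tau)|\le\sum_{j=1}^{\ell-1}\Delta(\tau c_j).$$
The term $j=1$ contributes $O(n^{-78})$ by (17).

For $j\ge2$, first sum over $i_{j+1},\dots,i_\ell$. The factors involving these indices add up to at most $(C^{\ell-j+1})_{i_ji_1}=O(1)$, which is $O(n^{52})\,C_{i_ji_1}$. Let $c'$ range over the cycles of length $j$. By (9), the contribution of this term to (16) is at most
$$O(n^{52})\sum_{\tau,c'}\nu(\tau)\,q(\tau,c')\,\Delta(\tau c')\le O(n^{52})\sum_\tau\nu(\tau)\,\Delta(\tau)\operatorname{Tr}C(\tau)^j.$$
The trace is $O(n)$ for good $\tau$, and at most $n^\ell$ for all $\tau$. By (17) and Lemma 11, the mean of the last expression is $O(n^{53-78})$. This proves (15).

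### B.5. Conclusion

The assignment $\pi'$ has the same joint law with $(B,A_k)$ as $\pi$, so it is good w.o.p. At every assignment, $\phi^{2\ell}+k\mathcal L(\phi^{2\ell})\le n^{\ell+2}$. Hence (14) and (15) give
$$\mathbb E\,\phi(\pi')^{2\ell}\le O(\delta^{2\ell})+k\cdot O(n^{-25})+n^{-\omega(1)}=O(n^{-24}).$$
This is (7). ∎

## Appendix C. Proof of Theorem 5 (Free Energy)

Call $B$ *regular* if every row and column has squared norm at most $n+n^{2/3}$, and
$$\big|\langle B^\pi,B^\tau\rangle-n^2\operatorname{ov}(\pi,\tau)^2\big|\le n^{3/2}\log n\qquad\text{for all }\pi,\tau\in\mathbf S_n.$$
Each inner product is a quadratic form in $B$ given by an $n^2\times n^2$ permutation matrix of trace $n^2\operatorname{ov}(\pi,\tau)^2$. By (G2), each of these inequalities fails with probability $\exp(-\Omega(n\log^2n))$. A union bound and (G1) show that $B$ is regular w.o.p.

**Lemma 12** *Let $0<b<\sqrt2$, and fix a regular $B$. Then $\log\mathbb E_AZ(b)=L(1+b^2/2)+\tilde O(\sqrt n)$, and w.o.p. $\log Z(b)\ge\log\mathbb E_AZ(b)-n^{4/5}$.*

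**Proof.** The first claim follows from $\mathbb E_AZ(b)=n!\,e^{t^2\|B\|_F^2/2}$.

The standard Gaussians $\xi_\pi=\langle A,B^\pi\rangle/\|B\|_F$ have correlations $\operatorname{ov}(\pi,\tau)^2+\tilde O(n^{-1/2})$. Let $Y$ count the $\pi$ with $\xi_\pi\ge b\sqrt L$. Then $\log\mathbb EY=L(1-b^2/2)+O(\log n)$.

Two standard Gaussians with correlation $\varrho$ both exceed $y>0$ with probability at most $e^{-y^2/(1+\varrho)}$. At most $n!/j!$ permutations agree with a given one in exactly $j$ places. Therefore
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le e^{\tilde O(\sqrt n)}\sum_{j=0}^n\frac1{j!}\exp\Big(\frac{b^2Lj^2}{n^2+j^2}\Big).$$
We bound the terms in three ranges.

- For $j\le\sqrt n$, the exponent is $O(\log n)$.
- For $\sqrt n<j\le n/10$, it is at most $(j\log n)/5\le\log j!$.
- For $j>n/10$, it is at most $(b^2/2)\,j\log n$, while $\log j!=(1-o(1))\,j\log n$.

The ratio is thus $e^{\tilde O(\sqrt n)}$. By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $e^{-\tilde O(\sqrt n)}$. On that event, $\log Z(b)\ge L(1+b^2/2)-\tilde O(\sqrt n)$.

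The function $\log Z(b)$ is $O(\sqrt L)$-Lipschitz in $A$. By (G3), its mean must be at least $L(1+b^2/2)-\tilde O(n^{3/4})$. A second use of (G3) finishes the proof. ∎

**Proof of Theorem 5.** For $b<\sqrt2$, Lemma 12 and Markov's inequality give convergence in probability.

Let $b\ge\sqrt2$ and $0<b_0<b_1<\sqrt2$. We have $Z(b)\le Z(b_0)^{b/b_0}$. By convexity, $\log Z(b)$ lies above the secant through $b_0$ and $b_1$. As $b_0,b_1\uparrow\sqrt2$, the two resulting bounds on the limit of $\log Z(b)/L$ both tend to $\sqrt2\,b$.

Finally, $|\log Z(b)|/L\le1+b\max|\mathcal E|$. A Gaussian union bound given $B$ shows that $\mathbb E\max\mathcal E^2=O(1)$. Hence the convergence holds in $L^1$. ∎

## Appendix D. Proof of Theorem 6 (Freezing)

Fix a regular $B$. Let $\mathbb P$ be the joint law of $A$, the independent copy $\tilde A$, and a posterior sample $\pi$ for $A$. Under a second law $\mathbb Q$, let $\pi$ be uniform and $A=tB^\pi+W$, with $W$ and $\tilde A$ independent and standard Gaussian. Then $d\mathbb Q/d\mathbb P=Z(b)/\mathbb E_AZ(b)$. By Lemma 12, every event $E$ satisfies
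$$\mathbb P(E)\le e^{n^{4/5}}\mathbb Q(E)+o(1).\tag{18}$$

*The landscape near a sample.* Let $(A^*,b^*)$ be either $(A,b)$ or $(A',(1-\eta)b)$, and define $\mathcal E^*$ from $A^*$. Under $\mathbb Q$ we have $A^*=(b^*/b)\,tB^\pi+W^*$, with $W^*$ standard Gaussian and independent of $\pi$.

Let $\tau$ differ from $\pi$ on $xn\ge1$ facilities. Let $\chi$ be the indicator of the entries that lie in the row or column of such a facility. Then
$$\langle W^*,B^\tau\rangle=\langle W^*,B^\pi\rangle+\langle W^*,\chi\circ B^\tau\rangle-\langle W^*,\chi\circ B^\pi\rangle.$$
The first term has variance $(1+o(1))n^2$. The other two have variance at most $(2+o(1))xn^2$. For given $x$, there are at most $n^{xn}$ choices for the second term and at most $(e/x)^{xn}$ for the third.

The maximum absolute value of $K$ centered Gaussians of variance at most $v$ exceeds $\sqrt{2v}\,(\sqrt{\log K}+n^{0.45})$ with probability at most $2e^{-n^{0.9}}$. So, outside an event of $\mathbb Q$-probability $O(ne^{-n^{0.9}})$,
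$$\mathcal E^*(\pi)=b^*+O(n^{-0.05})\tag{19}$$
and, for all $\tau\ne\pi$,
$$\mathcal E^*(\tau)\le b^*(1-x)^2+(2+o(1))\,x\Big(1+\sqrt{\tfrac{\log(e/x)}{\log n}}\Big)+O(n^{-0.05}).$$

If $x\ge n^{-\gamma^2}$, the square root is at most $\gamma+o(1)$. Otherwise the whole middle term is $O(n^{-\gamma^2})$. Now use $b-1\ge4\gamma$, $b<3/2$ and $\gamma^2<0.05$. This gives
$$\mathcal E^*(\tau)\le b^*-2\gamma x+O(n^{-\gamma^2})\qquad\text{whenever }x=1-\operatorname{ov}(\pi,\tau)\le2\gamma.\tag{20}$$
By (18), both (19) and (20) hold with $\mathbb P$-probability $1-o(1)$.

*Part (i).* Apply (20) with $A^*=A$ and $\pi=\pi_0$. Before the process can have overlap below $1-\gamma$ with $\pi_0$, it must enter the shell $\gamma<x\le2\gamma$. For large $n$, this shell lies in the set $\{\mathcal E\le b-\gamma^2\}$. By Theorem 5, with probability tending to one, that set has posterior mass at most
$$e^{\gamma^2(b-\gamma^2)L}\,\frac{Z(b-\gamma^2)}{Z(b)}=e^{-(\gamma^4/2+o(1))L}.$$
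A union bound over $e^{\gamma^4L/3}$ steps, conditional on the instance, proves (i).

*Part (ii).* Let $\pi$ and $\pi'$ be the outputs on $A$ and $A'$, and define $\mathcal E'$ from $A'$. The total variation assumption lets us treat each output separately as an exact sample, at a cost of $o(1)$ in probability.

By (20) with $A^*=A'$, every $\tau$ with $\operatorname{ov}(\pi,\tau)\ge1-2\gamma$ has $\mathcal E'(\tau)\le b-\eta b+o(\eta)$. The pair $(A',B)$ has the same law as $(A,B)$. So (19), applied to this instance and its own sample, gives $\mathcal E'(\pi')=b+o(\eta)$. Hence $\operatorname{ov}(\pi,\pi')<1-2\gamma$ with probability tending to one.

Suppose that $\Psi$ has degree $D=o(1/\eta)$ and $\mathbb E\|\Psi-\Pi\|_F^2=o(n)$. Then $\mathbb E\|\Psi\|_F^2=O(n)$. The Hermite expansion in $A$ gives
$$\mathbb E\|\Psi(A,B,\omega)-\Psi(A',B,\omega)\|_F^2\le2\big(1-(1-\eta)^D\big)\,\mathbb E\|\Psi\|_F^2=o(n).$$
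The two output matrices would then be at expected squared distance $o(n)$. But their squared distance is $2n(1-\operatorname{ov}(\pi,\pi'))$, which exceeds $4\gamma n$ with probability tending to one. This contradiction completes the proof. ∎
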